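# Nearly Symmetric Network Games: The Welfare Value of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear-quadratic network game, the social welfare and the standard $\alpha$-potential function depend only on the symmetric part of the network. The antisymmetric part determines $\alpha$ and is normally treated as an error. We ask how much equilibrium welfare it can buy. Suppose that actions are nonnegative and stand-alone benefits are positive. We prove that changing each link weight by at most a fraction $\theta$, with the symmetric part held fixed, can always create an exact Nash equilibrium whose welfare is at least $\theta/(1+\theta)^2$ times the maximum of the potential. The network may have any size, signs and norm, and the constant is optimal for every $\theta\in[0,1]$. Under strategic substitutes, symmetric networks have an unbounded price of stability. With the best asymmetry of size $\theta$ and non-binding upper limits on actions, the worst case becomes $1/\theta$ up to an additive error of at most one. It equals $(1+\theta)^2/(2\theta)$ for $\theta\ge 1/2$. We also give asymptotically tight bounds for mixtures of complements and substitutes, and a best-response algorithm that learns the asymmetry along with the equilibrium.

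## 1 Introduction

Two neighbours in a linear-quadratic (LQ) network game generate a joint gain or loss $(G_{ij}+G_{ji})a_ia_j$. The network is symmetric when every pair divides this amount equally, and the game then has an exact potential [5, 16]. Rokade, Jain, Parise, Krishnamurthy and Tardos [17] show that under an unequal division the same function $\phi$ is an $\alpha$-potential, with $\alpha$ proportional to $\|G-G^T\|_\infty$. They bound the welfare loss at the maximizer of $\phi$ under a contraction assumption.

Neither $\phi$ nor the social welfare depends on how the links are divided, but the Nash equilibria do. This suggests a question. *Among all networks with the same $\alpha$-potential and the same welfare function, how good can an equilibrium be made with a given small amount of asymmetry?* The question matters most when contraction fails, since the symmetric network can then lose almost all of the available welfare.

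**Contributions:** Call $G$ a $\theta$-tilt of a symmetric network $S$ if $G+G^T=2S$ and $|G_{ij}-S_{ij}|\le\theta|S_{ij}|$ for all $i,j$. For games with nonnegative actions and positive stand-alone benefits, we prove the following.

1. Every network has a $\theta$-tilt with an exact Nash equilibrium of welfare at least $\frac{\theta}{(1+\theta)^2}\max\phi$ (Theorem 1). The constant is optimal for every $\theta$, even if only $\|G-G^T\|_\infty$ is constrained (Theorem 2).
2. For $\theta<1$ the tilted game has a weighted potential. Unless complements are strong, all maximizers of that potential enjoy the guarantee (Proposition 1). A local best-response rule learns a tilt together with an approximate equilibrium (Theorem 3).
3. If the positive links have spectral radius $c<1/2$, the worst-case price of stability of the best tilt is $\frac{1-c}{1-2c}\cdot\frac{1+O(\theta)}{\theta}$, however strong the negative links are (Theorem 4).
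4. For substitutes with non-binding upper limits on actions, we determine the worst case exactly when $\theta\ge1/2$, and within an additive constant otherwise (Theorem 5). A uniform guarantee for *all* equilibria is possible if and only if $\theta=1$ (Proposition 2).

For example, in any such game of substitutes, changing the weights by at most $10\%$ brings the price of stability below $10.1$.

**Related works:** Near-potential and $\alpha$-potential games are developed in [6, 13]. The closest welfare result is [17, Theorem 3]. It bounds the suboptimality of the maximizer of $\phi$ by $(1+2|\gamma|)^3/(1-2|\gamma|)^2$ when all effective link weights are at most $|\gamma|/N$ in absolute value, $|\gamma|<1/2$, and the action constraints do not bind. We use nonnegative actions, place no bound on negative links, and obtain exact equilibria. Hu, Wang, Zhang and Di [14] prove efficiency bounds for $\alpha$-potential vehicle games, and Anshelevich and Sekar [2] study coordination games with unequally divided links. In both works the guarantees weaken as a given asymmetry grows. Here the asymmetry is chosen, and the guarantee improves with it.

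The economic intuition is classical. Free entry can be excessive [15], and unequal treatment of identical Cournot firms can raise industry profit [18]. Ordered and weighted divisions are standard in cost sharing [7, 12], and our tilts are of these two kinds. Work on network interventions [9, 11] gives a planner a budget to spend on agents or links, whereas a tilt leaves the sum of utilities unchanged at every profile. To our knowledge, no earlier result gives a network-independent trade-off between the size of the asymmetry and the attainable welfare in LQ games.

The proofs use several known tools. One is the potential method for the price of stability [1], applied to a modified potential as in [8]. Others are the link between $\ell_0$ penalties and hard thresholding [4], independent randomized rounding, and the averaging argument for greedy approximation [10]. Weighted potentials for networks that can be rescaled to symmetric ones appear in [3, 14].

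**Organization:** Section 2 contains the main guarantee, its tightness and the learning algorithm. Section 3 treats the price of stability, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendix.

**Notation:** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\operatorname{supp}(a)=\{i:a_i\ne0\}$. The Euclidean norm is $\|\cdot\|$, and $\|M\|_\infty$ is the largest absolute row sum of $M$. The vector $y_J$ agrees with $y$ on $J$ and is zero elsewhere.

## 2 Welfare and learning in tilted networks

Fix a symmetric matrix $S\in\mathbb R^{N\times N}$ with zero diagonal. On a network $G$ with $G+G^T=2S$, player $i$ has utility

$$u_i^G(a)=-\tfrac12a_i^2+\beta_ia_i+a_i\sum_{j}G_{ij}a_j .$$

This is the model of [17], with the parameter $\gamma$ absorbed into $G$. The following assumption holds throughout.

**Assumption 1 (Effort game).** For each $i\in[N]$, we have $\beta_i>0$, and the action set is $\mathcal A_i=[0,\bar a_i]$ with $0<\bar a_i<\infty$. Let $\mathcal A=\prod_i\mathcal A_i$ and $\bar a=\max_i\bar a_i$.

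A profile is an $\epsilon$-Nash equilibrium if no player gains more than $\epsilon$ by deviating alone, and a Nash equilibrium if this holds with $\epsilon=0$. Define

$$\phi(a)=\beta^Ta-\tfrac12\|a\|^2+\tfrac12a^TSa,\qquad \mathrm{SW}(a)=\sum_iu_i^G(a)=\beta^Ta-\tfrac12\|a\|^2+a^TSa .$$

Their maxima over $\mathcal A$ are $\phi^{\max}>0$ and $\mathrm{SW}^{\max}>0$. By [17, Proposition 1], $\phi$ tracks every unilateral change in utility up to $\alpha=\frac{\bar a^2}{2}\|G-G^T\|_\infty$.

**Definition 1 ($\theta$-tilt).** Let $\theta\in[0,1]$. A network $G$ is a $\theta$-tilt of $S$ if $G+G^T=2S$ and $|G_{ij}-S_{ij}|\le\theta|S_{ij}|$ for all $i,j$.

A tilt creates no link and reverses no sign. It satisfies

$$\|G-G^T\|_\infty\le\theta\,\|G+G^T\|_\infty, \tag{1}$$

so $\alpha\le\theta\bar a^2\|S\|_\infty$. It can be read as a system of transfers between the two endpoints of each link, with no outside funds and no payments to third parties.

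### 2.1 Penalized potential function

Given a set $J\subseteq[N]$ of *insiders*, define the $\theta$-tilt

$$G^J_{ij}=\begin{cases}(1-\theta)S_{ij},& i\in J,\ j\notin J,\\ (1+\theta)S_{ij},& i\notin J,\ j\in J,\\ S_{ij},&\text{otherwise.}\end{cases}$$

To choose $J$, we subtract from $\phi$ a penalty for each active player. Let

$$\tau=\frac{\theta}{1+\theta},\qquad U_i(r)=\max_{x\in\mathcal A_i}\big(rx-\tfrac12x^2\big),\qquad f_i=U_i(\tau\beta_i),$$

$$\psi(a)=\phi(a)-\sum_{i\in\operatorname{supp}(a)}f_i .$$

The penalties serve only to select $J$, and nobody pays them. The function $\psi$ is upper semicontinuous, so it attains its maximum $\psi^{\max}$ on $\mathcal A$.

**Theorem 1 (Welfare guarantee).** *Let $\theta\in(0,1]$, let $a^*$ maximize $\psi$, and let $J=\operatorname{supp}(a^*)$. Then $a^*$ is a Nash equilibrium on $G^J$, and*

$$\mathrm{SW}(a^*)\ \ge\ \theta\,\psi^{\max}\ \ge\ \frac{\theta}{(1+\theta)^2}\,\phi^{\max}. \tag{2}$$

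The proof is in Appendix A. It starts from the following identity. Let $r_i(a)=\beta_i+(Sa)_i$ be the net benefit of player $i$ in the symmetric game. If $\operatorname{supp}(a)\subseteq J$, then

$$\beta_i+(G^Ja)_i=\begin{cases}r_i(a),& i\in J,\\ (1+\theta)\big(r_i(a)-\tau\beta_i\big),& i\notin J.\end{cases} \tag{3}$$

The tilt therefore keeps an outsider inactive exactly when the penalty would. Each insider retains at least a fraction $\tau$ of her stand-alone benefit, which yields the first inequality in (2). For the second, we concentrate the activity of a maximizer of $\phi$ on a random set of players.

The constant in (2) cannot be improved, even among all networks that satisfy (1).

**Theorem 2 (Tightness).** *Let $\theta\in[0,1]$, $N\ge2$ and $\delta=N^{-1/2}$. Take $S_{ij}=-\delta$ for $i\ne j$, $\beta_i=1$ and $\bar a_i=N$. For every $G$ satisfying $G+G^T=2S$ and (1), every Nash equilibrium $a$ on $G$ satisfies*

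$$\frac{\mathrm{SW}(a)}{\phi^{\max}}\le\frac{1+\delta}{1-\delta}\Big(\frac{\theta}{(1+\theta)^2}+\delta\Big),\qquad \frac{\mathrm{SW}(a)}{\mathrm{SW}^{\max}}\le\frac{2+\delta}{1-\delta}\Big(\frac{\theta}{(1+\theta)^2}+\delta\Big).$$

The proof is in Appendix B. On these networks, if the relative asymmetry $\|G-G^T\|_\infty/\|G+G^T\|_\infty$ tends to zero as $N$ grows, so does the efficiency of every equilibrium.

The tilted game may have several equilibria. The next result shows that the good ones are those selected by potential maximization.

**Proposition 1 (Selection).** *In Theorem 1, suppose that $\theta<1$ and that $y^T(I-S)y>0$ for every nonzero $y\ge0$. Let $O=[N]\setminus J$ and $\omega=\frac{1-\theta}{1+\theta}$. Then*

$$\Phi(y)=\phi(y_J)+\omega\,\phi(y_O)+(1-\theta)\,y_J^TSy_O$$

*is a weighted potential of the game on $G^J$, and $a^*$ maximizes it. Every maximizer of $\Phi$ is a Nash equilibrium satisfying (2). If $I-S$ is positive definite, $a^*$ is the only Nash equilibrium on $G^J$.*

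The proof is in Appendix C. The positivity condition on $y\ge0$ holds in every game of substitutes. More generally, it holds whenever the positive links have spectral radius below one.

### 2.2 Sequential best-response algorithm

The set $J$ can be maintained by a local rule: a revising player is made an insider exactly when she would be active even as an outsider.

> **Algorithm 1.** Sequential best-response with a local tilt
>
> 1. Fix $\theta\in(0,1]$, $\epsilon>0$ and $a^0\in\mathcal A$. Set $a=a^0$ and $J=\operatorname{supp}(a)$.
> 2. For each $i$, let $x_i=\min\{r_i(a),\bar a_i\}$ if $r_i(a)>\tau\beta_i$, and $x_i=0$ otherwise.
> 3. If some $i$ has $\psi(x_i,a_{-i})>\psi(a)+\epsilon$, pick any such $i$. Set $a_i=x_i$ and $J=\operatorname{supp}(a)$, and return to Step 2.
> 4. Otherwise output $a$ and $G^J$.

Player $i$ can evaluate the test in Step 3 from $r_i(a)$, her own action and her own parameters. By (3), each update is an exact best response on the updated network $G^J$.

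**Theorem 3 (Convergence and welfare of Algorithm 1).** *Algorithm 1 stops after at most $(\phi^{\max}-\psi(a^0))/\epsilon$ updates, at a $4\epsilon$-Nash equilibrium $a$ on $G^J$. Let $\xi=\bar a\sqrt{2\epsilon}+2\epsilon$.*

*(i) From any $y\in\mathcal A$, one can compute in $O(N^2)$ arithmetic operations an initial profile $a^0$ for which $\mathrm{SW}(a)\ge\frac{\theta}{(1+\theta)^2}\phi(y)-N\xi$.*

*(ii) If $I-S$ is positive semidefinite, then $\mathrm{SW}(a)\ge\frac{\theta}{(1+\theta)^3}\phi^{\max}-2N\xi$ for every initial profile.*

The proof is in Appendix D.

**Remark 1.** An efficient algorithm needs some help, such as a good initial profile or concavity. Let $-S$ be the adjacency matrix of a graph, with $\beta_i=\bar a_i=1$. Then $2\,\mathrm{SW}^{\max}$ is at least the independence number. On $\mathbb R^N_+$, the function $\mathrm{SW}$ is convex under shifts of activity between adjacent players. Repeated shifts therefore turn any profile $a$ into an independent set of size at least $2\,\mathrm{SW}(a)$. Approximating the independence number within $N^{1-\eta}$ is NP-hard for every $\eta>0$ [19].

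## 3 Price of stability

Define the price of stability of the best $\theta$-tilt by

$$\mathrm{PoS}_\theta=\frac{\mathrm{SW}^{\max}}{\sup\{\mathrm{SW}(a):a\text{ is a Nash equilibrium on some }\theta\text{-tilt of }S\}} .$$

Theorem 2 shows that $\mathrm{PoS}_0$ is unbounded over games of substitutes.

### 3.1 Complements and substitutes

Let $S^+$ be the entrywise positive part of $S$.

**Theorem 4 (Mixed signs).** *Let $c\in[0,1/2)$, $K=\frac{1-c}{1-2c}$ and $\theta\in(0,1)$. Then*

$$K\,\frac{1-\theta}{\theta}\ \le\ \sup\mathrm{PoS}_\theta\ \le\ K\,\frac{(1+\theta)^2}{\theta},$$

*where the supremum is over games of all sizes with $\lambda_{\max}(S^+)\le c$.*

The proof is in Appendix E. Since $K\to\infty$ as $c\uparrow1/2$, the restriction on positive links is necessary for a uniform bound. Negative links need no restriction.

### 3.2 Strategic substitutes

**Assumption 2 (Substitutes).** $S_{ij}\le0$ for all $i,j$, and $\bar a_i\ge\beta_i$ for all $i$.

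**Theorem 5 (Substitutes).** *Let $P(\theta)$ be the supremum of $\mathrm{PoS}_\theta$ over games satisfying Assumption 2. Then*

$$P(\theta)=\frac{(1+\theta)^2}{2\theta}\quad\text{for }\tfrac12\le\theta\le1,$$

$$\frac1\theta-1\ \le\ P(\theta)\ \le\ \frac1\theta+\frac{\theta}{1+2\theta}\quad\text{for }0<\theta\le\tfrac12 .$$

The proof, in Appendix F, applies the random concentration argument to the social optimum after rescaling each action separately. Our last result concerns the worst equilibrium.

**Proposition 2 (Price of anarchy).** *(i) Under Assumption 2, some $1$-tilt has a unique Nash equilibrium, and its welfare is at least $\frac12\mathrm{SW}^{\max}$. The constant $\frac12$ is optimal.*

*(ii) For every $\theta<1$ and $N\ge2$, there is a game satisfying Assumption 2 in which every $\theta$-tilt has a Nash equilibrium of welfare at most $\mathrm{SW}^{\max}/(N-1)$.*

The proof is in Appendix G.

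## 4 Numerical example

**Game:** Take the complete network with $N=100{,}001$, $S_{ij}=-1/100$ and $\beta_i=\bar a_i=1$. Then $\phi^{\max}=N/2002\approx49.95$ and $\mathrm{SW}^{\max}=N/4002\approx24.99$. In the unique equilibrium on $S$, everyone plays $1/1001$.

**Tilts and equilibria:** Let $k=1+100/\theta$ insiders play $\tau$, and let all other players be inactive. Insiders have $r_i=\tau$ and outsiders have $r_i=0.99\,\tau$. By (3), this is a Nash equilibrium on $G^J$, with welfare $k\tau^2/2$.

| $\theta$ | Active players | Equilibrium welfare | Guarantee in Theorem 1 |
|---|---|---|---|
| 0 | 100,001 | 0.0499 | 0 |
| 0.01 | 10,001 | 0.4902 | 0.4897 |
| 0.1 | 1,001 | 4.136 | 4.128 |
| 0.5 | 201 | 11.17 | 11.10 |
| 1 | 101 | 12.63 | 12.49 |

*Table 1. Values of the closed-form expressions. All five games have the same functions $\phi$ and $\mathrm{SW}$.*

## 5 Conclusion

The asymmetry measured by $\alpha$ can be used to raise equilibrium welfare. A relative asymmetry $\theta$ converts potential into welfare at the worst-case rate $\theta/(1+\theta)^2$, and no better rate is possible. Our construction works by keeping some players inactive, so it makes no promise of fairness, and the tilt depends on $\beta$. We have not determined $P(\theta)$ exactly for $\theta<1/2$, where our bounds differ by at most $5/4$. Two-sided action sets such as $[-1,1]$ also remain open.

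## References

1. Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, É., Wexler, T., Roughgarden, T.: The price of stability for network design with fair cost allocation. SIAM Journal on Computing **38**(4) (2008)
2. Anshelevich, E., Sekar, S.: Approximate equilibrium and incentivizing social coordination. arXiv:1404.4718 (2014)
3. Bayer, P., Kozics, G., Szőke, N.G.: Best-response dynamics in directed network games. Journal of Economic Theory **213** (2023)
4. Blumensath, T., Davies, M.E.: Iterative thresholding for sparse approximations. Journal of Fourier Analysis and Applications **14** (2008)
5. Bramoullé, Y., Kranton, R., D'Amours, M.: Strategic interaction and networks. American Economic Review **104**(3) (2014)
6. Candogan, O., Ozdaglar, A., Parrilo, P.A.: Dynamics in near-potential games. Games and Economic Behavior **82** (2013)
7. Chen, H.L., Roughgarden, T., Valiant, G.: Designing network protocols for good equilibria. SIAM Journal on Computing **39**(5) (2010)
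8. Christodoulou, G., Koutsoupias, E., Spirakis, P.G.: On the performance of approximate equilibria in congestion games. Algorithmica **61** (2011)
9. Dasaratha, K., Shah, A.: Network interventions: Targeting agents or targeting links? arXiv:2602.12897 (2026)
10. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Advances in Computational Mathematics **5** (1996)
11. Galeotti, A., Golub, B., Goyal, S.: Targeting interventions in networks. Econometrica **88**(6) (2020)
12. Gkatzelis, V., Kollias, K., Roughgarden, T.: Optimal cost-sharing in general resource selection games. Operations Research **64**(6) (2016)
13. Guo, X., Li, X., Zhang, Y.: An $\alpha$-potential game framework for $N$-player dynamic games. arXiv:2403.16962 (2024)
14. Hu, A., Wang, Z., Zhang, Y., Di, X.: Decentralized decision-making among heterogeneous autonomous vehicles: An $\alpha$-potential game framework. arXiv:2609.38731 (2026)
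15. Mankiw, N.G., Whinston, M.D.: Free entry and social inefficiency. RAND Journal of Economics **17**(1) (1986)
16. Monderer, D., Shapley, L.S.: Potential games. Games and Economic Behavior **14**(1) (1996)
17. Rokade, K., Jain, A., Parise, F., Krishnamurthy, V., Tardos, É.: Asymmetric network games: $\alpha$-potential function and learning. arXiv:2508.06619 (2025)
18. Salant, S.W., Shaffer, G.: Unequal treatment of identical agents in Cournot equilibrium. American Economic Review **89**(3) (1999)
19. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing **3** (2007)

# APPENDIX

Three elementary facts used below are collected in Lemma 3 (Appendix H).

## A Proof of Theorem 1

**Key insight:** Every coordinatewise maximum of $\psi$ is an equilibrium of a tilted game, with welfare at least $\theta\psi$. It then suffices to exhibit one profile at which $\psi$ is large. We allow an error $\epsilon\ge0$ for later use.

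**Step 1: Stable profiles.** Call $a$ *$\epsilon$-stable* if no change of a single coordinate raises $\psi$ by more than $\epsilon$. Write

$$J=\operatorname{supp}(a),\qquad r_i=r_i(a),\qquad g_i=r_i-a_i,\qquad v_i=r_ia_i-\tfrac12a_i^2=a_ig_i+\tfrac12a_i^2 .$$

Then $\mathrm{SW}(a)=\sum_{i\in J}v_i$. Let $\xi=\bar a\sqrt{2\epsilon}+2\epsilon$.

**Lemma 1.** *Let $a$ be $\epsilon$-stable. Then:*

*(a) $a$ is a $4\epsilon$-Nash equilibrium on $G^J$, and $v_i\ge f_i-\epsilon$ for $i\in J$.*

*(b) For all $x\in\mathcal A_i$, we have $(x-a_i)g_i\le\xi$ if $i\in J$, and $x(r_i-\tau\beta_i)\le\xi$ if $i\notin J$.*

*(c) $\mathrm{SW}(a)\ge\theta\psi(a)-N\xi$.*

*Proof.* Since $S$ is symmetric with zero diagonal,

$$\psi(x,a_{-i})-\psi(0,a_{-i})=r_ix-\tfrac12x^2-f_i\mathbf 1[x>0]. \tag{4}$$

(a) For $i\in J$, stability and $f_i\ge0$ give $v_i\ge U_i(r_i)-\epsilon$ and $v_i\ge f_i-\epsilon$. By (3), this player gains at most $\epsilon$ by deviating on $G^J$.

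For $i\notin J$, stability gives $U_i(r_i)\le U_i(\tau\beta_i)+\epsilon$. Hence

$$U_i(r_i-\tau\beta_i)\le\epsilon. \tag{5}$$

Indeed, the left side vanishes if $r_i\le\tau\beta_i$, and otherwise (5) follows from superadditivity in Lemma 3(a). By (3) and Lemma 3(a), this player gains at most $U_i\big((1+\theta)(r_i-\tau\beta_i)\big)\le(1+\theta)^2\epsilon\le4\epsilon$.

(b) Let $D$ be the quantity to be bounded. Test the action $a_i+s(x-a_i)$ in the inequality $v_i\ge U_i(r_i)-\epsilon$ if $i\in J$, and in (5) otherwise. In both cases,

$$sD-\tfrac12s^2\bar a^2\le\epsilon\qquad\text{for all }s\in[0,1].$$

If $\epsilon=0$, let $s\downarrow0$. Otherwise take $s=\min\{1,\sqrt{2\epsilon}/\bar a\}$, which gives $D\le\max\{\bar a\sqrt{2\epsilon},2\epsilon\}\le\xi$.

(c) Substituting $(Sa)_i=r_i-\beta_i$ into $\psi$ gives

$$\psi(a)=\frac12\sum_{i\in J}\Big(v_i+\beta_ia_i-\tfrac12a_i^2-2f_i\Big). \tag{6}$$

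For $i\in J$, put $m_i=\max\{f_i,a_i^2/2\}$. Part (b) with $x=0$ gives $a_ig_i\ge-\xi$. Together with (a), this shows $m_i\le v_i+\xi$. We claim that

$$\beta_ia_i-\tfrac12a_i^2-2f_i\le\Big(\frac2\theta-1\Big)m_i. \tag{7}$$

*Case 1: $a_i\ge\tau\beta_i$.* Then $\tau\beta_i\in\mathcal A_i$, so $f_i=\tau^2\beta_i^2/2$ and $m_i=a_i^2/2$. Since $\tau(1+\theta)=\theta$, inequality (7) is equivalent to

$$0\le a_i^2-\theta\beta_ia_i+\theta\tau^2\beta_i^2=(a_i-\tau\beta_i)(a_i-\theta\tau\beta_i).$$

Both factors are nonnegative.

*Case 2: $a_i<\tau\beta_i$.* Then $f_i\ge\tau\beta_ia_i-a_i^2/2\ge a_i^2/2$, so $m_i=f_i$. Using $1/\tau=1+1/\theta$,

$$\beta_ia_i-\tfrac12a_i^2\le\frac{f_i+a_i^2/2}{\tau}-\tfrac12a_i^2=\Big(1+\frac1\theta\Big)f_i+\frac{a_i^2}{2\theta}\le\Big(1+\frac2\theta\Big)f_i .$$

This proves (7). Inserting (7) in (6) gives $\psi(a)\le\sum_{i\in J}(v_i+\xi)/\theta$. ∎

**Step 2: Random concentration.** Let $b_i=\min\{\tau\beta_i,\bar a_i\}$, so that $f_i=\tau\beta_ib_i-b_i^2/2$. Given $y\in\mathcal A$, define a random profile $Z(y)$ with independent coordinates as follows. If $y_i>b_i$, then $Z_i=y_i$. Otherwise $Z_i=b_i$ with probability $y_i/b_i$, and $Z_i=0$ with the remaining probability. Write $Q(y)=y^T(I-S)y$, so that $\phi(y)=\beta^Ty-Q(y)/2$.

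**Lemma 2.** *We have $\mathbb EZ(y)=y$, and*

$$\mathbb E\,\psi(Z(y))=(1-\tau)\beta^Ty-\frac12\sum_i(y_i-\tau\beta_i)_+^2+\frac12y^TSy\ \ge\ (1-\tau)\beta^Ty-\frac12Q(y).$$

*Proof.* The mean is $y$ by construction. Independence and $S_{ii}=0$ give $\mathbb E[Z^TSZ]=y^TSy$. It remains to compute the expectation of $\beta_iZ_i-Z_i^2/2-f_i\mathbf 1[Z_i>0]$. If $y_i\le b_i$, it equals

$$\frac{y_i}{b_i}\big(\beta_ib_i-\tfrac12b_i^2-f_i\big)=(1-\tau)\beta_iy_i .$$

If $y_i>b_i$, then $b_i=\tau\beta_i$, and it equals

$$\beta_iy_i-\tfrac12y_i^2-\tfrac12\tau^2\beta_i^2=(1-\tau)\beta_iy_i-\tfrac12(y_i-\tau\beta_i)^2 .$$

The inequality follows from $(y_i-\tau\beta_i)_+\le y_i$. ∎

**Step 3: Conclusion.** Apply Lemma 2 to $(1-\tau)y\in\mathcal A$. Since $1-\tau=1/(1+\theta)$,

$$\mathbb E\,\psi\big(Z((1-\tau)y)\big)\ge\frac{\phi(y)}{(1+\theta)^2}\qquad\text{for all }y\in\mathcal A. \tag{8}$$

Hence $\psi^{\max}\ge\phi^{\max}/(1+\theta)^2$. A maximizer of $\psi$ is $0$-stable, so Lemma 1 gives the remaining claims. ∎

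## B Proof of Theorem 2

Let $a$ be a Nash equilibrium and $X=\sum_ia_i$. Every best response satisfies $a_i^2\le a_i(1+(Ga)_i)$. Summing over $i$ gives

$$\|a\|^2\le X+a^TSa\le X\le\sqrt N\|a\|.$$

Thus $a_i\le\sqrt N<\bar a_i$, and Lemma 3(b) applies. Since $a^TSa=-\delta(X^2-\|a\|^2)$, it gives

$$\mathrm{SW}(a)=\frac{x(1-x)}{2\delta(1-\delta)},\qquad x:=\delta X .$$

The matrix $G-S$ is antisymmetric, so its absolute column sums equal its absolute row sums. By (1), these are at most $\theta\delta N$. Summing $a_i\ge1+(Ga)_i$ over $i$ therefore gives $X\ge N-(1+\theta)\delta NX$. As $\delta^2N=1$, this means $x\ge1/(1+\theta+\delta)$. By Lemma 3(c),

$$\mathrm{SW}(a)\le\frac{1}{2\delta(1-\delta)}\Big(\frac{\theta}{(1+\theta)^2}+\delta\Big).$$

The constant profiles with entries $1/(1+\delta N)$ and $1/(1+2\delta N)$ show, respectively, that

$$\phi^{\max}\ge\frac1{2\delta(1+\delta)},\qquad \mathrm{SW}^{\max}\ge\frac1{2\delta(2+\delta)} .$$

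Dividing gives both bounds. ∎

## C Proof of Proposition 1

**Step 1: Weighted potential.** Differentiate $\Phi$ and use $\omega(1+\theta)=1-\theta$. This gives $\partial_i\Phi=\partial_iu_i^{G^J}$ for $i\in J$, and $\partial_i\Phi=\omega\,\partial_iu_i^{G^J}$ for $i\in O$. So $\Phi$ is a weighted potential, and its maximizers are Nash equilibria.

**Step 2: Maximizers.** Let $F=\sum_{i\in J}f_i$. Then $\Phi(a^*)=\phi(a^*)=\psi^{\max}+F$. Fix $y\in\mathcal A$ and let $Z=Z((1-\theta)y_O)$, which is supported in $O$. We have

$$\psi(y_J+Z)=\psi(y_J)+\psi(Z)+y_J^TSZ,\qquad \psi(y_J)\ge\phi(y_J)-F .$$

Take expectations and apply Lemma 2. Since $(1-\tau)(1-\theta)=\omega$ and $(1-\theta)^2=\omega(1-\theta^2)$,

$$\begin{aligned}\psi^{\max}&\ge\phi(y_J)-F+\omega\beta^Ty_O-\tfrac12(1-\theta)^2Q(y_O)+(1-\theta)y_J^TSy_O\\&=\Phi(y)-F+\tfrac12\omega\theta^2Q(y_O).\end{aligned}$$

Thus $\Phi(y)\le\Phi(a^*)-\frac12\omega\theta^2Q(y_O)$. By the hypothesis on $Q$, the profile $a^*$ maximizes $\Phi$, and every maximizer $y$ has $y_O=0$. For such a maximizer,

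$$\psi(y)\ge\phi(y)-F=\Phi(y)-F=\psi^{\max}.$$

So $y$ maximizes $\psi$, and it satisfies (2) by Theorem 1.

**Step 3: Uniqueness.** Adding the first-order optimality inequalities of two equilibria $a,a'$ gives $0\ge(a-a')^T(I-G^J)(a-a')=Q(a-a')$. If $I-S$ is positive definite, then $a=a'$. ∎

## D Proof of Theorem 3

By (4) and Lemma 3(a), the action $x_i$ in Algorithm 1 maximizes $\psi(\cdot,a_{-i})$. Each update raises $\psi$ by more than $\epsilon$, and $\psi\le\phi^{\max}$. The algorithm therefore stops within the stated number of updates, at an $\epsilon$-stable profile. Lemma 1(a) gives the equilibrium property.

**Part (i).** Start with the random profile in (8). Fix its coordinates one at a time, each time choosing a value that maximizes the conditional expectation of $\psi$. Each coordinate has at most two values. Comparing them requires one entry of $Sm$, where $m$ is the current vector of conditional means, and so takes $O(N)$ operations. The result is a profile $a^0$ with $\psi(a^0)\ge\phi(y)/(1+\theta)^2$. Now apply Lemma 1(c) and $\psi(a)\ge\psi(a^0)$.

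**Part (ii).** We use the notation of Lemma 1. Put $\nu=1+\theta$ and fix $y\in\mathcal A$. We have $Q(y-\nu a)\ge0$ and $((I-S)a)_i=\beta_i-g_i$. Hence

$$\phi(y)\le\nu\sum_iy_i(g_i-\tau\beta_i)+\frac{\nu^2}2\sum_{i\in J}a_i(\beta_i-g_i). \tag{9}$$

By Lemma 1(b), a player $i\notin J$ contributes at most $\nu\xi$ to the right side.

For $i\in J$, put $d_i=a_ig_i+\xi$. Lemma 1(b) gives $d_i\ge0$ and $y_i(g_i-\tau\beta_i)\le y_ig_i\le d_i$. By the definition of $f_i$ and Lemma 1(a),

$$\tau\beta_ia_i\le f_i+\tfrac12a_i^2\le v_i+\xi+\tfrac12a_i^2=2v_i-d_i+2\xi .$$

This player's contribution to (9) is therefore at most

$$\nu d_i+\frac{\nu^2}2\Big(\frac{2v_i-d_i+2\xi}{\tau}-d_i+\xi\Big)\le\frac{\nu^2}{\tau}(v_i+2\xi),$$

where we used $2\tau\le1\le\nu$. Summing gives $\phi(y)\le(\nu^2/\tau)(\mathrm{SW}(a)+2N\xi)$. Finally, $\tau/\nu^2=\theta/(1+\theta)^3$. ∎

## E Proof of Theorem 4

**Part 1: Upper bound.** Let $y$ maximize $\mathrm{SW}$. Put $C=y^TS^+y\le c\|y\|^2$ and $D=C-y^TSy\ge0$. Since $K\ge1$ and $K-1=(2K-1)c$,

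$$\|y\|^2-C+D\le K\big(\|y\|^2-2C+2D\big).$$

As $y/K\in\mathcal A$, it follows that

$$\phi^{\max}\ge\phi(y/K)=\frac{\beta^Ty}{K}-\frac{\|y\|^2-C+D}{2K^2}\ge\frac{\mathrm{SW}^{\max}}K .$$

Now apply Theorem 1.

**Part 2: Lower bound.** We construct two productive players who are driven out by a congested fringe under every tilt. Fix $\delta\in(0,1)$ and $\eta>0$, and define $w,b>0$ by

$$\delta=\frac{2(1-\theta)w^2}{1-c},\qquad b=(1+2\eta)(1+\theta)\frac{2w}{1-c}.$$

The game is as follows.

- Players 1 and 2 have $\beta_i=1$ and $S_{12}=c$.
- There are $k\ge1/(\eta\delta)$ fringe players with $\beta_j=b$. Each has a link of weight $-\delta$ to every other fringe player, and a link of weight $-w$ to each of players 1 and 2.
- All players have the same upper limit $\bar a>\max\{1,b\}/(1-2c)$.

Then $\lambda_{\max}(S^+)=c$. The profile with $a_1=a_2=1/(1-2c)$ and an inactive fringe shows that $\mathrm{SW}^{\max}\ge1/(1-2c)$.

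Let $a$ be a Nash equilibrium on any $\theta$-tilt $G$. Since $\beta_i+(Ga)_i\le\max\{1,b\}+2c\bar a<\bar a$, Lemma 3(b) applies. Let $X$ be the total action of the fringe, $Y=a_1+a_2$ and $z=(1-c)Y/2$. Averaging $a_j\ge b+(Ga)_j$ over the fringe gives $X/k\ge b-(1+\theta)(wY+\delta X)$. As $1/k\le\eta\delta$,

$$(1+\eta)(1+\theta)\delta X\ge b-(1+\theta)wY. \tag{10}$$

By the choice of $w$ and $b$, this is equivalent to

$$(1+\eta)(1-\theta)wX\ge1+2\eta-z. \tag{11}$$

For players 1 and 2, add the identities $a_i^2=a_i(1+(Ga)_i)$ and use $G_{12}+G_{21}=2c$. This gives

$$\tfrac12(1-c)Y^2\le a_1^2+a_2^2-2ca_1a_2\le Y\big(1-(1-\theta)wX\big).$$

If $Y>0$, then $(1-\theta)wX\le1-z$. Combined with (11), this gives $-\eta z\ge\eta$, which is impossible. Hence $Y=0$.

By (10), $x:=\delta X/b$ satisfies $x\ge1/(1+\theta+2\eta)$. Lemma 3(b) and (c) now give

$$\mathrm{SW}(a)=\frac{b^2x(1-x)}{2\delta(1-\delta)}\le\frac{(1+2\eta)^2(1+\theta)^2}{(1-\theta)(1-c)(1-\delta)}\Big(\frac\theta{(1+\theta)^2}+2\eta\Big).$$

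As $\delta,\eta\downarrow0$, the right side tends to $\theta/((1-\theta)(1-c))$. Comparing with $\mathrm{SW}^{\max}\ge1/(1-2c)$ proves the lower bound. ∎

## F Proof of Theorem 5

**Step 1: Lower bounds.** The games of Theorem 2 satisfy Assumption 2, and letting $N\to\infty$ gives $P(\theta)\ge(1+\theta)^2/(2\theta)$. The games of Appendix E with $c=0$ also satisfy Assumption 2, and they give $P(\theta)\ge1/\theta-1$.

**Step 2: The social optimum.** Let $x$ maximize $\mathrm{SW}$, and let $L=\operatorname{supp}(x)$. By Assumption 2, optimality in coordinate $i$ gives $x_i=(\beta_i+2(Sx)_i)_+$. Hence

$$\big((I-2S)x\big)_i=\beta_i\quad(i\in L),\qquad \mathrm{SW}^{\max}=\tfrac12\beta^Tx. \tag{12}$$

For $i\in L$, write $x_i=\beta_it_i$ with $t_i\in(0,1]$. Then

$$\sum_j|S_{ij}|x_j=\tfrac12\beta_i(1-t_i),\qquad \mathrm{SW}^{\max}=\tfrac12\sum_{i\in L}\beta_i^2t_i .$$

**Step 3: Reduction to one variable.** Let $y_i=\beta_is_i$ with $s_i\in[0,1]$ for $i\in L$, and let $y_i=0$ otherwise. Then $y\in\mathcal A$. For $i,j\in L$ we have $2y_iy_j\le y_i^2x_j/x_i+y_j^2x_i/x_j$, so

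$$-\tfrac12y^TSy\le\frac12\sum_{i\in L}\frac{y_i^2}{x_i}\sum_j|S_{ij}|x_j=\sum_{i\in L}\beta_i^2\,\frac{s_i^2(1-t_i)}{4t_i}.$$

By Lemma 2, $\psi^{\max}\ge\sum_{i\in L}\beta_i^2H(s_i,t_i)$, where

$$H(s,t)=(1-\tau)s-\tfrac12(s-\tau)_+^2-\frac{s^2(1-t)}{4t}.$$

**Step 4: Choice of $s$.** Let $\kappa=\min\{2(1-\tau)^2,\,1-\tau^2\}$ and $t_0=\tau/(2-\tau)$. We show that for each $t\in(0,1]$, some $s\in[0,1]$ has $H(s,t)\ge\kappa t/2$.

*Case 1: $t\le t_0$.* Take $s=2(1-\tau)t$, which is at most $\tau$. Then $H(s,t)=(1-\tau)^2t(1+t)\ge\kappa t/2$.

*Case 2: $t\ge t_0$.* Take $s=2t/(1+t)\in[\tau,1]$. Then

$$H(s,t)=\frac{t}{1+t}-\frac{\tau^2}{2}.$$

This is concave in $t$, so it suffices to check the endpoints. At $t=1$ it equals $(1-\tau^2)/2\ge\kappa/2$. At $t=t_0$ it equals $\tau(1-\tau)/2\ge(1-\tau)^2t_0\ge\kappa t_0/2$.

Therefore $\psi^{\max}\ge\kappa\,\mathrm{SW}^{\max}$, and Theorem 1 gives $\mathrm{PoS}_\theta\le1/(\theta\kappa)$. Since $\kappa=\min\{2,1+2\theta\}/(1+\theta)^2$, this is the stated upper bound in both ranges of $\theta$. ∎

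## G Proof of Proposition 2

**Part (i).** Let $x$ and $L$ be as in (12). Put $M=I-2S$ and $B=\beta^Tx=2\,\mathrm{SW}^{\max}$. The matrix $M$ is nonnegative and has unit diagonal.

Start from $a=0$, and maintain the residual $\rho=\beta-Ma$ and the number $z=\beta^Ta/B$. While some player in $L$ has a positive residual, select a player $i\in L$ maximizing $\rho_i/\beta_i$ and set $a_i=\rho_i$. This makes $\rho_i$ zero. Residuals never increase, so no player is selected twice.

Since $a$ is supported in $L$, (12) gives $\sum_{j\in L}x_j\rho_j=B(1-z)$ at all times. In particular, $z\ge1$ when the process stops. Since $\sum_{j\in L}x_j\beta_j=B$, each selected player has $a_i/\beta_i\ge(1-z)_+$. If her move raises $z$ to $z'$, then

$$a_i^2\ge(1-z)_+\,\beta_ia_i=B(1-z)_+(z'-z)\ge B\int_z^{z'}(1-s)_+\,ds .$$

Summing over the moves gives $\|a\|^2\ge B/2$.

Now order the players, with the selected ones first and in their order of selection. Set $G_{ij}=2S_{ij}$ if $j$ precedes $i$, and $G_{ij}=0$ otherwise. This is a $1$-tilt. Each best response is unique and depends only on earlier players, so there is exactly one Nash equilibrium $\tilde a$. It satisfies $\tilde a_i=(\beta_i+(G\tilde a)_i)_+$ and agrees with $a$ on the selected players. Each player earns $\tilde a_i^2/2$, so $\mathrm{SW}(\tilde a)\ge B/4=\mathrm{SW}^{\max}/2$. Theorem 2 with $\theta=1$ shows that the constant is optimal.

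**Part (ii).** Take a star with link weights $-1/(1-\theta)$ and $\beta_i=\bar a_i=1$. In every $\theta$-tilt, each link has weight at most $-1$ in both directions. The profile in which the centre plays $1$ and the leaves play $0$ is therefore a Nash equilibrium, with welfare $1/2$. The profile in which only the leaves play $1$ has welfare $(N-1)/2$. ∎

## H Intermediate results

**Lemma 3.** *(a) The function $U_i$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. Moreover, $U_i(r+s)\ge U_i(r)+U_i(s)$ for $r,s\ge0$, and $U_i(\nu r)\le\nu^2U_i(r)$ for all $r$ and all $\nu\ge1$.*

*(b) Let $G+G^T=2S$, and let $a$ be a Nash equilibrium on $G$ with $a_i<\bar a_i$ for all $i$. Then*

$$a_i=(\beta_i+(Ga)_i)_+,\qquad \|a\|^2=\beta^Ta+a^TSa,\qquad \mathrm{SW}(a)=\tfrac12\|a\|^2 .$$

*(c) If $\theta\in[0,1]$, $s\ge0$ and $x\ge1/(1+\theta+s)$, then $x(1-x)\le\theta/(1+\theta)^2+s$.*

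*Proof.* (a) The maximizer in the definition of $U_i(r)$ is $\min\{r_+,\bar a_i\}$, which gives the first sentence. Superadditivity follows from convexity and $U_i(0)=0$. The last inequality follows from $\nu rx-x^2/2=\nu^2\big(r(x/\nu)-(x/\nu)^2/2\big)$ and $x/\nu\in\mathcal A_i$.

(b) The first identity is the best-response condition when the upper limit does not bind. It implies $a_i^2=a_i(\beta_i+(Ga)_i)$ and $u_i^G(a)=a_i^2/2$. Sum both over $i$, and use $a^TGa=a^TSa$.

(c) Let $x_0=1/(1+\theta)\in[1/2,1]$, so that $x_0(1-x_0)=\theta/(1+\theta)^2$. If $x\ge x_0$, then $x(1-x)\le x_0(1-x_0)$. Otherwise $0<x_0-x\le s$, and the function $x(1-x)$ is $1$-Lipschitz on $[0,1]$. ∎
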